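\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of Threshold Optimality in Two-Period Queuing Systems with Preferred Service Completion Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a curbside pickup service, spare capacity can be used to prepare orders before they are due. This incurs an early service cost but may save overtime later. \c{C}avdar and I\c{s}{\i}k modeled the tradeoff as a Markov decision process with bounded arrivals that are independent and identically distributed across periods. Their main theorem states that a threshold policy is optimal when every order is due in the current or the next period. We give a short proof of this theorem for any service capacity and any nonnegative early service and overtime costs. The proof rests on an explicit one-dimensional recursion for the marginal cost of postponing a job. The recursion gives an optimal threshold for any finite number of remaining periods, and its monotone limit gives a solution of the long-run average cost optimality equation.
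\end{abstract}

\section{Introduction}

A store that lets its customers choose a pickup time knows part of its future workload. When its staff have time to spare, they can assemble orders that are not yet due. Such orders lose freshness while they wait, but postponing them may force the store to pay for overtime.

\citet{CI2020} study this decision in a discrete-time queue with capacity $M$, a rolling planning horizon of $K$ periods, bounded random arrivals, and nonnegative linear costs for early service and overtime. Their main result (Theorem 1 in their paper) concerns $K=2$. It states that the optimal number of jobs to serve early is monotone in the number of jobs due in the next period, and that the optimal policy is of threshold type.

We prove this theorem by a direct calculation. Number the jobs due in the next period, and let $d(k)$ be the marginal cost of postponing the $k$th of them. One additional job due now has one of two effects. If the servers are full, it costs one unit of overtime. Otherwise it takes a spare server, and we lose whatever that server would have saved by serving a job early. This observation expresses the marginal costs of one period in terms of those of the next, and the resulting formula is visibly monotone.

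Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 proves the theorem, using one lemma whose few lines of proof are in the appendix. Section 5 applies the recursion to a single server, and Section 6 concludes.

\section{Literature Review}

The only earlier proof we have seen is that of \citet{CI2020}, which follows the operator approach of \citet{Koole2007}. They split the Bellman operator into an overtime operator and an early service operator, and argue through several pages of cases that each preserves monotonicity and convexity in both state variables. They then cite a limit result for the average cost criterion and obtain monotonicity of the optimal action by contradiction. \citet{BCI2022} extend the model to two customer classes with admission control, and develop action elimination and state aggregation methods for it.

The case analysis cannot simply be shortened, because the early service operator
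\[
T_{es}f(x)=\min_{0\le y\le \min\{x_1,(M-x_0)^+\}}\{c_ey+\E f(x_1-y+a_0,a_1)\}
\]
(in the notation of Section 3) does not preserve convexity in $x_0$, contrary to Lemma 2 of \citet{CI2020}. For $M=1$, $c_e=1$ and $f(x)=2x_0+x_1$, its values at $(0,1)$, $(1,1)$ and $(2,1)$ are $C+1$, $C+2$ and $C+2$, where $C=\E f(a_0,a_1)$. We therefore treat overtime and early service together. These comments refer to the 2020 preprint; we have not seen the journal version \citep{CI2022}.

The ideas we use have well-known precedents. Threshold policies of this kind are analogous to the modified base-stock policies of capacitated inventory theory \citep{FZ1986}. Writing a Bellman equation as a sum of marginal gains and keeping the positive ones is the standard way to derive protection levels in revenue management \citep[Chapter 2]{TvR2004}, and we borrow that device. Reasoning one unit at a time also underlies the base-stock proofs of \citet{MT2008} and, for capacitated systems, \citet{JM2009}, although we do not decompose the system as they do.

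Our contribution is the closed recursion for the marginal costs in this model. It simplifies the proof in three ways. (i) One identity replaces the convexity inequalities in two variables and the comparison of minimizers across states. (ii) The optimal action is obtained as a formula, so its monotonicity needs no separate argument. (iii) The average cost solution is the limit of a bounded monotone sequence, so no existence or convergence theorem for relative value functions is needed.

\section{Problem Formulation}

We use the model of \citet{CI2020} with $K=2$. Fix an integer capacity $M\ge0$, an integer $A\ge1$, an early service cost $c_e\ge0$ and an overtime cost $c_o\ge0$. In each period, $a_0$ jobs arrive that are due immediately and $a_1$ jobs arrive that are due one period later. The pairs $(a_0,a_1)$ take values in $\{0,\dots,A\}^2$ and are independent and identically distributed across periods. Expectation over one such pair is denoted by $\E$.

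The state after arrivals is $x=(x_0,x_1)\in\mathcal X=\{0,\dots,2A\}\times\{0,\dots,A\}$, where $x_0$ jobs are due now and $x_1$ are due in the next period. All $x_0$ jobs are served, and the decision is the number
\[
y\in Y_x=\big\{0,1,\dots,\min\{x_1,(M-x_0)^+\}\big\}
\]
of jobs to serve early. The period costs $c_o(x_0-M)^++c_ey$, and the next state is $(x_1-y+a_0,a_1)$.

Let $V_n$ be the minimal expected cost over $n$ periods, and put $W_n(z)=\E V_n(z+a_0,a_1)$ for $0\le z\le A$. Then $V_0=0$ and
\begin{equation}\label{bellman}
V_{n+1}(x)=c_o(x_0-M)^++\min_{y\in Y_x}\{c_ey+W_n(x_1-y)\}.
\end{equation}
The optimality equation for the long-run average cost is
\begin{equation}\label{acoe}
g+h(x)=c_o(x_0-M)^++\min_{y\in Y_x}\{c_ey+\E h(x_1-y+a_0,a_1)\},\qquad x\in\mathcal X.
\end{equation}
If $(g,h)$ solves \eqref{acoe}, then $g$ is the minimal average cost, and a policy that always chooses a minimizer attains it. Indeed, summing \eqref{acoe} along a trajectory $X^0,X^1,\dots$ shows that the expected cost of the first $N$ periods under any policy is at least the expectation of $Ng+h(X^0)-h(X^N)$, with equality for a policy of minimizers. Since $h$ is bounded, dividing by $N$ gives the claim. As usual, an \emph{optimal action} is a minimizer in \eqref{bellman} or \eqref{acoe}.

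The \emph{threshold policy} with threshold $s\in\{0,\dots,A\}$ serves
\[
y^s(x)=\min\{(x_1-s)^+,(M-x_0)^+\}
\]
jobs early. This number is non-decreasing in $x_1$.

\section{Monotonicity of the Optimal Policy}

Let $\mathcal D$ be the set of non-decreasing functions $d$ from the integers $k\le A$ to $[0,c_o]$ that vanish for $k\le0$. For $d\in\mathcal D$ and $x\in\mathcal X$, the two effects of an additional job described in Section 1 are recorded by
\[
\varphi_d(x)=
\begin{cases}
\big(d(x_0+x_1-M)-c_e\big)^+ & \text{if } x_0\le M,\\
c_o & \text{if } x_0>M.
\end{cases}
\]
Define the \emph{marginal cost operator} $T$ by
\[
Td(k)=\E\,\varphi_d(k+a_0,a_1)\quad\text{for }1\le k\le A,\qquad Td(k)=0\quad\text{for }k\le0.
\]
The following lemma is checked in Appendix \ref{app}.

\begin{Lemma}\label{lem}
The functions $d_0=0$, $d_{n+1}=Td_n$ belong to $\mathcal D$ and converge pointwise to some $d_\infty\in\mathcal D$.
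\end{Lemma}

For $n=0,1,\dots,\infty$, let $s_n$ be the largest $k\in\{0,\dots,A\}$ with $d_n(k)\le c_e$.

\begin{Theorem}\label{main}
In the system of Section 3, with $K=2$, any capacity $M$ and any costs $c_e,c_o\ge0$, the smallest optimal number of jobs to serve early is non-decreasing in $x_1$ and is given by a threshold policy, in the following sense.
\begin{itemize}
\item[(a)] With $n+1$ periods left, the smallest optimal action in each state $x$ is $y^{s_n}(x)$.
\item[(b)] Equation \eqref{acoe} has a solution for which the smallest optimal action in each state $x$ is $y^{s_\infty}(x)$. In particular, the threshold policy $y^{s_\infty}$ minimizes the long-run average cost among all policies.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) We show by induction that the $d_n(k)$ are the marginal costs of postponement:
\begin{equation}\label{marg}
W_n(z)=W_n(0)+\sum_{k=1}^{z}d_n(k),\qquad 0\le z\le A.
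\end{equation}
This holds for $n=0$. Suppose it holds for $n$. As $y$ increases from $0$ in \eqref{bellman}, the successive savings are
\[
d_n(x_1)-c_e,\quad d_n(x_1-1)-c_e,\quad\dots
\]
Since $d_n\in\mathcal D$, the first $(x_1-s_n)^+$ of these are positive and the others are not. The capacity allows us to collect at most $(M-x_0)^+$ of them. Hence the smallest minimizer is $y^{s_n}(x)$, and $V_{n+1}=W_n(0)+h_n$, where
\begin{equation}\label{formula}
h_n(x)=c_o(x_0-M)^++\sum_{k=1}^{x_1}d_n(k)-\sum_{x_0+x_1-M<k\le x_1}\big(d_n(k)-c_e\big)^+ .
\end{equation}
The last sum has one term for each spare server, and its terms with $k\le 0$ are zero.

Now move from $(x_0-1,x_1)$ to $(x_0,x_1)$ in \eqref{formula}. If $x_0>M$, the first term grows by $c_o$ and the last sum stays empty. If $x_0\le M$, the first term stays zero and the last sum loses its term $k=x_0+x_1-M$. In both cases $h_n$ grows by $\varphi_{d_n}(x)$. Substituting $x=(k+a_0,a_1)$, taking expectations and summing over $k=1,\dots,z$ gives
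\begin{equation}\label{step}
\E h_n(z+a_0,a_1)=\E h_n(a_0,a_1)+\sum_{k=1}^{z}d_{n+1}(k).
\end{equation}
As $V_{n+1}$ and $h_n$ differ by a constant, this is \eqref{marg} for $n+1$.

(b) Define $h$ by \eqref{formula} with $n=\infty$, and put $g=\E h(a_0,a_1)$. Letting $n\to\infty$ in \eqref{step}, where all sums are finite, gives
\[
\E h(z+a_0,a_1)=g+\sum_{k=1}^{z}d_\infty(k).
\]
The minimization in \eqref{acoe} is therefore the one solved in part (a), with $g$ and $d_\infty$ in place of $W_n(0)$ and $d_n$. Its smallest minimizer is $y^{s_\infty}(x)$, and the right side of \eqref{acoe} equals $g+h(x)$.
\end{proof}

\noindent\textbf{Remark.} \citet{CI2020} also assume that $a_0$ and $a_1$ are independent and that $P(a_0=a_1=0)>0$. The proof uses neither assumption. Under the second one, $h$ is unique up to a constant, so part (b) holds for \emph{every} solution of \eqref{acoe}. We recall the standard argument. Any other solution $h'$ has the same $g$, the minimal average cost. Put $u=h-h'$. If $y$ is a minimizer for $h'$ at $x$, then $u(x)\le\E u(x_1-y+a_0,a_1)$. Thus, if $x$ maximizes $u$, so does $(x_1-y,0)$, and after one more step so does $(0,0)$. By symmetry $(0,0)$ also minimizes $u$, so $u$ is constant.

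\section{Optimal Policy for Single-Server Systems}

The recursion also computes the threshold. If $c_o\le c_e$, then $d_\infty\le c_e$ and $s_\infty=A$ for every $M$, so it is optimal never to serve early. For a single server, the remaining case reduces to one scalar equation. Write $p_j(a)=P(a_j=a)$.

\begin{Corollary}
Let $K=2$, $M=1$ and $c_o>c_e$. Suppose that $a_0$ and $a_1$ are independent and $p_0(0)p_1(0)>0$. Put $p=p_0(0)$ and $q=P(a_1\ge2)$. Then
\[
s_\infty=\begin{cases}
0 & \text{if } (1-p+pq)\,c_o>(1+pq)\,c_e,\\
1 & \text{otherwise.}
\end{cases}
\]
\end{Corollary}

\begin{proof}
Since $T$ is continuous, $d_\infty=Td_\infty$. For $2\le k\le A$ this gives $d_\infty(k)=c_o>c_e$. For $k=1$ it shows that $b=d_\infty(1)-c_e$ satisfies
\[
b-p\,p_1(1)\,b^+=(1-p)c_o+pq(c_o-c_e)-c_e.
\]
The left side has the sign of $b$, because $p\,p_1(1)<1$.
\end{proof}

When $a_0$ and $a_1$ have the same distribution, this agrees, up to the breaking of ties, with the rule in Proposition 1 and Corollary 1 of \citet{CI2020}.

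\section{Conclusion}

For a planning horizon of two periods, the threshold theorem of \c{C}avdar and I\c{s}{\i}k follows from computing the cost of one additional job. That cost is either an overtime charge or the saving lost with one spare server, and the lost saving never exceeds the overtime charge. The marginal costs are therefore non-decreasing, and the threshold is the point after which they exceed the early service cost. The argument uses the fact that a single number describes the postponed work. For $K\ge3$ the postponed work is a vector, and our proof does not apply.

\appendix
\section{Proof of the Lemma}\label{app}

\begin{proof}[Proof of Lemma \ref{lem}]
Let $d\in\mathcal D$. Since $d\le c_o$ and $c_e\ge0$, we have $0\le\varphi_d\le c_o$. For fixed $x_1$, the function $\varphi_d$ is non-decreasing on $x_0\le M$ and equals its upper bound $c_o$ on $x_0>M$. It is thus non-decreasing in $x_0$, which gives $Td\in\mathcal D$. Moreover, $d\le d'$ implies $\varphi_d\le\varphi_{d'}$ and hence $Td\le Td'$. Starting from $d_0=0\le d_1$, we obtain $d_n\le d_{n+1}\le c_o$ for all $n$. The sequence therefore converges pointwise, and $\mathcal D$ is closed under pointwise limits.
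\end{proof}

\end{document}
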